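# Particle Motions in a High Dimensional Box with Hard and Repulsive Walls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the four $N$-particle algorithms of Del Moral and Doucet for a symmetric random walk with independent lazy coordinates, killed on leaving the box $\{1,\dots,2m\}^d$. The true decay rate is of order $d/m^2$. Suppose that $d\ge Cm^6$ and that the particles start at the center. We prove that the population needed to escape rapid extinction on hard walls is $\exp(\Theta(d/m))$. After a burn-in, over horizons up to $\exp(cd/m^5)$ and until extinction, the ratio of the estimated rate to the true one is with high probability of exact order $d/\log N$, truncated to $[1,m]$. When this ratio is large, the coordinates of the particles are nearly uniformly distributed instead of quasi-stationary. Weaker lower bounds hold in every dimension. One of them covers every selection rule that observes only the deaths.

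## INTRODUCTION

Del Moral and Doucet [1] approximate the quasi-stationary distribution $\mu$ and the logarithmic Lyapunov exponent $\Lambda$ of a killed Markov chain by four systems of $N$ interacting particles. In two of them the obstacles are hard, and the whole population dies at some time $\tau^N$. In the other two the obstacles are made repulsive. For the hard models they bound $\mathbb P(\tau^N\le n)$ by $ne^{-N\alpha(S)}$. For the repulsive ones they prove errors of order $N^{-1/2}$, uniformly in time. This article examines how far the dependence of these estimates on the medium can be improved.

We take $d$ independent copies of the walk in Example 2 of Ref. [1], with symmetric steps, in the box $S=\{1,\dots,2m\}^d$. Here $|\Lambda|$ is of order $d/m^2$, so a sample from $\mu$ survives one step as soon as $\log N$ is of that order. The extinction bound of Ref. [1] needs $\log N$ of order $d$. We show that for $d\ge Cm^6$, with the particles started at the center, the threshold is in fact

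$$\log N\asymp d/m .$$

This is the surface to volume ratio of the box. Below a constant multiple of it, the population dies within $O(m^2\log m)$ steps. Above another multiple, it lives for $\exp(cd/m^5)$ steps. Both statements hold with high probability.

Under the same assumptions we find the order of the estimated exponent $\Lambda_n^N$ for every population size. For $Cm^2\log m\le n\le \exp(cd/m^5)$, with high probability, each of the four systems is either extinct or satisfies

$$\frac{\Lambda^N_n}{\Lambda}\asymp\rho\qquad\text{with}\quad \rho=\max\Big\{1,\ \min\Big\{m,\frac{d}{\log N}\Big\}\Big\}. \tag{1}$$

Moreover, the distances from the coordinates of the particles to the walls are uniformly distributed, up to an error $O(\rho^{-1/8})$. Under $\mu$ they follow a sine profile. Thus in a wide box, $e^{o(d)}$ particles reproduce the equilibrium profile of reflecting walls.

Without any relation between $d$ and $m$ we obtain lower bounds only. For the hard models,

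$$\mathbb P(\tau^N>8m^2)\le N\exp\Big(-\frac{d}{288\,m(1+\log m)}\Big).$$

This remains true for every selection rule that observes only the deaths, such as the fixed population "go with the winners" rule of Ref. [2]. When $m=\lceil 10\sqrt d\,\rceil$, a particle with law $\mu$ survives a step with probability above $0.99$, and yet $\exp(c\sqrt d/\log d)$ particles die out in $O(d)$ steps. When $m\ge d$, $n\ge 8m^2$, and $N,n$ are polynomial in $d$, we also show that a surviving system overestimates $|\Lambda|$ by a factor at least of order $d/\log^2d$.

For a fixed medium and $N\to\infty$, time-uniform estimates are well developed. We refer to Refs. [3,4] for soft obstacles, and to Ref. [5] for the $O(1/N)$ weak error of the Brownian system of Ref. [6]. Their constants depend on the medium, and they do not describe the regime considered here. The collapse of a single importance sampling step in high dimension is analyzed in Refs. [7,8]. In our example a single step from $\mu$ predicts the wrong threshold. Nemec [9] gave perturbative and numerical evidence that diffusion Monte Carlo has superpolynomial cost for large product systems. Ref. [10] proves a lower bound of order $\log n/\log\log n$, in the horizon $n$, on the population of myopic particle filters.

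The closest precedent for the uniform profile is due to Kwaśnicki [11]. He proved that for two Brownian particles the uniform law is stationary for the branching positions. We know of no earlier result giving the order of the extinction threshold, or of the estimated exponent, jointly in $d$, $m$ and $N$.

Our proofs measure the relative entropy spent by a surviving ancestral line. Such a line can spend little far from the walls, since otherwise a cheaper line would have more than $N$ descendants. It therefore avoids the walls only at short range, which is expensive. In high dimension we use the principle that a class of particles follows its expected growth only while it contains at least one individual. This cutoff idea goes back to Brunet and Derrida [12]; see also Ref. [13].

## HARD AND REPULSIVE WALLS

Throughout, $d\ge1$ and $m\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line. Let $p(0)=1/2$ and $p(\pm1)=1/4$. On $\mathbb Z^d$ we set

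$$M(x,x+\sigma)=\prod_{j=1}^dp(\sigma_j),\qquad G=1_S,\qquad S=\{1,\dots,2m\}^d.$$

The repulsive pair of Ref. [1] is $G'=M(G)$ and $M'(x,x')=M(x,x')G(x')/G'(x)$. The quantities to be estimated are

$$\Lambda=2d\log\cos\frac{\pi}{4m+2},\qquad \mu(x)\propto\prod_{j=1}^d\sin\frac{\pi x_j}{2m+1}.$$

In the *hard models*, each of the $N$ particles of generation $n+1$ independently chooses a parent in generation $n$, and then moves from it according to $M$. In the first version the parent is drawn with probability proportional to $G$. In the second, particle $i$ takes the parent $\xi_n^i$ with probability $G(\xi^i_n)$, and otherwise draws as in the first. The two *repulsive models* use $(G',M')$ in place of $(G,M)$. The initial configuration is an arbitrary element of $S^N$. The system is *centered* if all particles start at $(m,\dots,m)$.

Particles in $S$ are called living, and $Z_n$ is their counting measure. We put $\tau^N=\inf\{n:Z_n=0\}$, which is infinite in the repulsive models. For $n<\tau^N$ let

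$$r_n=\frac N{Z_n(1)}\ \ \text{(hard)},\qquad r_n=\frac N{Z_n(G')}\ \ \text{(repulsive)}.$$

The particle estimates are

$$\mu_n^N=\frac{Z_n}{Z_n(1)},\qquad \Lambda_n^N=-\frac1n\sum_{t<n}\log r_t .$$

By symmetry we may replace each coordinate $x_j$ by its distance $y_j=\min(x_j,2m+1-x_j)$ to the obstacles, and count steps away from the nearer wall as positive. A living coordinate then lies in $I=\{1,\dots,m\}$. A step $\sigma$ takes it to

$$y\oplus\sigma=\min(y+\sigma,m),$$

and it is killed at $0$. We have $G'=(3/4)^{\#\{j:y_j=1\}}$. Under $M'$ the coordinates move independently, with step law $p$ except at $y=1$.

All four models have the following property. Given the past, for each living particle and each step vector $\sigma$ that keeps it alive,

$$\mathbb E(\text{number of its children making the step }\sigma)=r_n\prod_jp(\sigma_j). \tag{2}$$

Also $r_n\ge1$ and $r_nZ_n(1)\ge N$.

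Finally, for $y\in I$ let $f_y(x)=d^{-1}\#\{j:y_j\le y\}$. Then

$$\mu(f_y)=1-\cos\frac{\pi y}{2m}+O(1/m). \tag{3}$$

## FLOWS AND THEIR ENTROPY

A *flow* on a time interval consists of probabilities $\nu_t$ on $I$ and step laws $k_t(y,\cdot)$ on $\{-1,0,1\}$, with $k_t(1,-1)=0$, such that $\nu_{t+1}$ is the law of $y\oplus\sigma$ under

$$\pi_t(y,\sigma)=\nu_t(y)k_t(y,\sigma).$$

Its *cost* at time $t$ is the measure on $I$ given by

$$J_t(y)=\nu_t(y)\,H(k_t(y,\cdot)\,|\,p),$$

where $H$ is relative entropy. A bar will denote a time average.

Any $I$-valued process with $Y_{t+1}=Y_t\oplus\sigma_t$ defines a flow, with $\pi_t$ the law of $(Y_t,\sigma_t)$. If the process is adapted to a filtration and $\kappa_t$ is the conditional law of $\sigma_t$ given the past, then convexity gives

$$J_t(I)\le\mathbb E\,H(\kappa_t\,|\,p). \tag{4}$$

The first lemma is an inequality of Donsker–Varadhan type.

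**Lemma 1.** *Every flow with $n\ge8m^2$ steps satisfies*

$$\sum_{y\in I}\sqrt{\bar J(y)}\ \ge\ \frac1{12\sqrt m}.$$

*Proof.* Put $F^2=\max_y\bar\nu(y)\ge1/m$. By convexity and Pinsker's inequality,

$$D(y):=\sum_\sigma|\bar\pi(y,\sigma)-\bar\nu(y)p(\sigma)|\le F\sqrt{2\bar J(y)}.$$

We have $\bar\pi(1,-1)=0$ and $\bar\pi(y,1)\le\bar\pi(y,-1)+D(y)$. The net mass crossing an edge during the whole flow is at most one, so $\bar\pi(y+1,-1)\le\bar\pi(y,1)+1/n$ for $y<m$. Induction on $y$ gives

$$\frac{\bar\nu(y)}4\le\bar\pi(y,-1)+D(y)\le\sum_{z\in I}D(z)+\frac mn .$$

Since $m/n\le F^2/8$, we obtain $F^2/8\le\sqrt2\,F\sum_z\sqrt{\bar J(z)}$. The claim follows. □

The second lemma provides an inexpensive way to stay alive.

**Lemma 2.** *For each $z\in I$ there are step laws $k^z(y,\cdot)$, with $k^z(1,-1)=0$, such that the associated chain started at $y$ satisfies, for $j\le T$,*

$$\sum_{i<j}\mathbb E\,H(k^z(Y_i,\cdot)\,|\,p)\le\log_+\frac zy+\frac j{z^2}\,q(y).$$

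*Here $q(y)=1$ for $y<2z$, and $q(y)=2T/y^2$ for $y\ge2z$.*

*Proof.* Let

$$h(y)=\sin\frac{\pi\min(y,z)}{2z},\qquad Ph(y)=\sum_\sigma p(\sigma)h(y\oplus\sigma),\qquad k^z(y,\sigma)=\frac{p(\sigma)h(y\oplus\sigma)}{Ph(y)}.$$

For $y>z$ we have $k^z(y,\cdot)=p$ and $Ph(y)=h(y)$. For $y\le z$ we have

$$Ph(y)\ge\cos^2\Big(\frac\pi{4z}\Big)h(y)\ge e^{-1/z^2}h(y).$$

The sum in the statement equals

$$\mathbb E\log h(Y_j)-\log h(y)+\sum_{i<j}\mathbb E\log\frac h{Ph}(Y_i).$$

As $\min(1,y/z)\le h(y)\le1$, this is at most $\log_+(z/y)+jz^{-2}\,\mathbb P(\min_{i\le T}Y_i\le z)$.

Until it reaches $z$, the chain is a folded free walk with step variance $1/2$. For $y\ge2z$, Kolmogorov's inequality therefore bounds the last probability by $T/(2(y-z)^2)\le2T/y^2$. □

We shall also use the walk $R_x$ on $\{x,\dots,m\}$ that moves from $y$ to $\max(x,y\oplus\sigma)$, with $\sigma\sim p$. It is monotone, and the uniform law is invariant. With $l=m-x+1$, it has cosine eigenfunctions and eigenvalues $\cos^2(\pi j/(2l))$, $0\le j<l$. Hence for $T\ge m^2$,

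$$|l\,R_x^T(y,y')-1|\le2\sum_{j\ge1}e^{-\pi^2j^2T/(4m^2)}\le e^{-T/m^2}. \tag{5}$$

## PARTICLE ESTIMATES

### Arbitrary Dimension

In the hard setting, call a selection rule *blind* if it chooses the $N$ parents among the living particles of the current generation using only the past genealogy, the record of deaths, and independent randomness. Such a rule need not satisfy (2). Both hard models are blind.

**Theorem 1.** *The following hold for all $d\ge1$, $m\ge2$, $N\ge1$ and all initial configurations.*

*(a) For every blind rule,*

$$\mathbb P(\tau^N>8m^2)\le N\exp\Big(-\frac d{288\,m(1+\log m)}\Big).$$

*(b) In each of the four models, if $n\ge8m^2$ and $\log(2Ndn)\le L\le c\sqrt d$, then*

$$\mathbb P\Big(\tau^N>n,\ \ \Lambda_n^N/\Lambda\le c\min\{m,\,d/L^2\}\Big)\le e^{-L}.$$

The idea is that a coordinate far from the walls has no influence on selection for some time. During that time, choosing one line out of $N$ can bias the steps of all such coordinates by at most $\log N$ in entropy.

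*Proof.* Let $A\subset\{\tau^N>n\}$ be an event of positive probability. Conditionally on $A$, choose uniformly a living particle at time $n$, and independently a uniform coordinate. Following this coordinate along the ancestral line defines a flow $(\nu_t,k_t)$ with $n$ steps.

Fix $w:I\to\{0,\dots,n\}$ and $v\in\{1,\dots,2n\}$. Call $(t,y)$ *safe* if $0<v-t\le w(y)$. To a line with positions $Y_t^j$ and steps $\sigma_t^j$ we attach the weight

$$W_v=\prod_{t<v\wedge n}\ \prod_{j:\,(t,Y_t^j)\text{ safe}}\frac{k_t(Y_t^j,\sigma_t^j)}{p(\sigma_t^j)} .$$

Mark a coordinate from the first safe point of its line onwards, marks being inherited. Let $B_v$ be the event that, at some time before $v\wedge n$, some particle has a marked coordinate at $0$ (hard case) or at $1$ (repulsive case).

Consider an auxiliary system in which marked coordinates always make steps of law $p$, on the integers $\le m$, and are ignored in killing and selection. It can be coupled to agree with the true system up to and including the first visit described in $B_v$.

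In the auxiliary system, condition on the genealogy and on the unmarked motions. The marked steps along any given line are then independent with law $p$. So the weight $W_v$ of each of the at most $N$ lines at time $v\wedge n$ has conditional mean one.

If $A\cap B_v=\emptyset$, the chosen line therefore satisfies $\mathbb E(W_v\,|\,A)\le N/\mathbb P(A)$. Jensen's inequality yields

$$d\sum_{t<n}\ \sum_{y:\,(t,y)\text{ safe}}J_t(y)=\mathbb E(\log W_v\,|\,A)\le\log\frac N{\mathbb P(A)} .$$

Each pair $(t,y)$ with $t<n$ is safe for exactly $w(y)$ values of $v$. If $A$ avoids every $B_v$, summation over $v$ gives

$$\sum_yw(y)\bar J(y)\le\frac2d\log\frac N{\mathbb P(A)} . \tag{6}$$

To prove (a), take $n=8m^2$, $A=\{\tau^N>n\}$ and $w(y)=y$. A marked coordinate cannot reach $0$ before time $v$, so every $B_v$ is empty. Lemma 1, the Cauchy–Schwarz inequality and (6) give

$$\frac1{144m}\le(1+\log m)\,\frac2d\log\frac N{\mathbb P(A)},$$

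which is the assertion.

To prove (b), take

$$w(y)=\max\Big\{y-1,\ \Big\lfloor\frac{(y-1)^2}{4L}\Big\rfloor\Big\}\ \ge\ \frac{(y-1)^2}{8L}.$$

In the auxiliary system, a coordinate marked at $y$ can cause $B_v$ only if its unfolded walk moves a distance at least $y-1$ in fewer than $w(y)$ steps. This is impossible when $w(y)=y-1$. Otherwise we use Hoeffding's inequality: a step is the mean of two independent signs, so a sum of $T$ steps has modulus at least $b$ with probability at most $2e^{-b^2/T}$. A union bound over $v$, times, particles and coordinates gives

$$\mathbb P\Big(\bigcup_vB_v\Big)\le4n^2Nd\,e^{-4L}\le e^{-2L}.$$

Suppose that $A_0=\{\tau^N>n,\ |\Lambda_n^N|\le da\}$ has probability greater than $e^{-L}$. Put $A=A_0\setminus\bigcup_vB_v$. Then $\mathbb P(A)\ge e^{-2L}$, and the right side of (6) is at most $6L/d$.

Let $W$ be the product of the ratios $k_t/p$ over all $t<n$ and all coordinates of a line. By (2) and induction on $n$, the sum of $W\prod_{t<n}r_t^{-1}$ over the living lines has mean $N$. For the chosen line, this gives $\mathbb E(W\,|\,A)\le Ne^{nda}/\mathbb P(A)$. By Jensen's inequality,

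$$\bar J(I)\le a+\frac{3L}{dn}. \tag{7}$$

For an integer $\ell\ge1$ we have $\sum_{y>\ell}1/w(y)\le16L/\ell$. Splitting the sum in Lemma 1 at $\ell$, we find

$$\frac1{12\sqrt m}\le\sqrt{\ell\,\bar J(I)}+\sqrt{\frac{96L^2}{d\ell}} .$$

The choice $\ell=\lceil96\cdot24^2\,mL^2/d\rceil$ gives

$$\bar J(I)\ge\frac1{576\,m\ell}\ge \frac{c_1}{m^2}\min\{m,d/L^2\}$$

for a universal $c_1>0$. If $d/L^2$ exceeds a large constant, the last term of (7) is at most half of this lower bound. Hence $a\ge\frac12c_1m^{-2}\min\{m,d/L^2\}$. Since $|\Lambda|\le Cd/m^2$, this proves (b). □

### High Dimension

The sharp estimates need the following condition, where $C_0$ is a sufficiently large universal constant. We make no claim that the power $6$ is optimal.

**Assumption (D).** We have $d\ge C_0m^6$.

Let $n_0=8m^2\lceil\log m\rceil$, and let $\rho$ be as in (1), with $\rho=m$ when $N=1$.

**Theorem 2.** *Under (D), both hard models have the following properties.*

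*(a) If $\log N\le cd/m$, then $\mathbb P(\tau^N>2n_0)\le e^{-cd/m^5}$ for every initial configuration.*

*(b) If $\log N\ge Cd/m$ and the system is centered, then $\mathbb P(\tau^N\le n)\le ne^{-cd/m^5}$ for all $n$.*

**Theorem 3.** *Under (D), consider any of the four models, any $N\ge1$, any initial configuration and any $n\ge4n_0$. Outside an event of probability at most $ne^{-cd/m^5}$, the condition $\tau^N>n$ implies*

$$\Lambda_n^N/\Lambda\ge c\rho\qquad\text{and}\qquad\max_{y\in I}\Big|\mu_n^N(f_y)-\frac ym\Big|\le C\rho^{-1/8}.$$

*If the system is centered, it also implies $\Lambda_n^N/\Lambda\le C\rho$.*

Before turning to the proofs, we record that longer runs do not help.

**Corollary 1.** *Under (D), the repulsive models satisfy $\liminf_n\Lambda_n^N/\Lambda\ge c\rho$ almost surely. If in addition $m\ge C$ and $\log N\le cd$, then for $f=f_{\lfloor m/2\rfloor}$,*

$$\inf_{n\ge4n_0}\mathbb E\,|\mu_n^N(f)-\mu(f)|\ge\frac1{10}.$$

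Indeed, by the Markov property, the first two conclusions of Theorem 3 hold on any block of $4n_0$ steps with conditional probability at least $3/4$. The first claim follows from $r_t\ge1$ and the strong law for bounded martingale differences. The second follows from (3), because $\frac12-(1-\cos\frac\pi4)>\frac15$.

We now prepare the proofs. The *type* of a living particle is the empirical law on $I$ of its $d$ coordinates. There are at most $(d+1)^m$ types. Let $Z_t(\nu)$ be the number of living particles of type $\nu$, and set

$$\beta=\frac{\log N}d,\qquad b_t=\frac{\log r_t}d,\qquad u_t(\nu)=\frac{\log Z_t(\nu)}d,\qquad U_t=\max_\nu u_t(\nu).$$

Thus $b_t\ge0$ and $u_t(\nu)\in[0,\beta]\cup\{-\infty\}$.

Put $\varepsilon=\varepsilon_0m^{-9/2}$. The universal constant $\varepsilon_0\le1$ is chosen at (12), and the constants of Propositions 1 and 2 do not depend on it. We then take $C_0$ so large that $\varepsilon d$ exceeds any required fixed multiple of $m\log(d+1)$. In particular $5(d+1)^{3m}\le e^{\varepsilon d/8}$. From $r_tZ_t(1)\ge N$ we get

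$$U_t+b_t\ge\beta-\varepsilon\qquad(t<\tau^N). \tag{8}$$

**Lemma 3.** *Under (D), for every $n$ there is an event $\Omega_n$, of probability at least $1-ne^{-\varepsilon d/8}$, on which the following hold.*

*(i) If $t\le n$ and $u_t(\nu)\ge0$, there is a flow through types $\nu_0,\dots,\nu_t=\nu$ such that*

$$0\le u_{i+1}(\nu_{i+1})\le u_i(\nu_i)+b_i-J_i(I)+\varepsilon\qquad(i<t).$$

*We call it an ancestral flow of $\nu$.*

*(ii) Let $s<t\le n\wedge\tau^N$, and consider any flow from time $s$ to time $t$ that starts at a type $\nu$. Suppose that*

$$v_j:=u_s(\nu)+\sum_{i=s}^{j-1}\big(b_i-J_i(I)-\varepsilon\big)\ge0\qquad(s<j\le t).$$

*Then $U_t\ge v_t$. In particular $\tau^N>t$.*

*Proof.* Call a one-step flow $\pi$ *integral* if $d\pi$ is integer valued. There are at most $(d+1)^{3m}$ such flows.

Let $\pi$ be integral, with initial type $\nu$ and total cost $J$. For a particle of type $\nu$, consider the probability under $M$ that its pairs (coordinate, step) have empirical law $\pi$. This probability lies between $(d+1)^{-3m}e^{-dJ}$ and $e^{-dJ}$. This is the standard estimate for types (Ref. [14], Section 2.1.1), applied to the coordinates at each site.

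Fix $t<\tau^N$ and a type $\nu'$. Given the past, $Z_{t+1}(\nu')$ is a sum of independent Bernoulli variables. Let $\zeta$ be its conditional mean, and let $K=e^{\varepsilon d/4}$. By the inequalities of Markov and Chebyshev, with conditional probability at least $1-5/K$,

$$Z_{t+1}(\nu')\le K\zeta,\qquad\text{and}\qquad Z_{t+1}(\nu')\ge\zeta/2\ \text{ if }\zeta\ge K.$$

Let $\Omega_n$ be the event that this holds for all $t<n\wedge\tau^N$ and all $\nu'$. It has the required probability.

By (2), $\zeta$ is within a factor $(d+1)^{3m}$ of the maximum of $\exp\big(d(u_t(\nu)+b_t-J)\big)$ over the integral one-step flows ending at $\nu'$. Choosing maximizers backwards in time proves (i). It also follows that on $\Omega_n$, every integral one-step flow from $\nu$ to $\nu'$ satisfies

$$u_t(\nu)+b_t-J\ge\frac\varepsilon2\quad\Longrightarrow\quad u_{t+1}(\nu')\ge u_t(\nu)+b_t-J-\frac\varepsilon2. \tag{9}$$

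For (ii), view the numbers $d\pi_i(y,\sigma)$ as a network flow on the nodes $(i,y)$, with the final nodes joined to a common sink. Its supplies $d\nu(y)$ are integers. A feasible network flow problem with integer supplies and integer lower and upper capacities has an integer solution (Ref. [15]). We may therefore round every entry up or down so as to obtain an integral flow that still starts at $\nu$. Zero entries stay zero.

Since

$$J_i(I)=\sum\pi_i\log\pi_i-\sum\nu_i\log\nu_i-\sum\pi_i\log p,$$

the rounding changes each cost by at most $Cm(\log d)/d\le\varepsilon/2$. By induction and (9), the value of $u_j$ along the rounded flow is at least $v_j$. □

From now on we assume (D), work on $\Omega_n$, and consider times at most $n$. The realization of the particle system is fixed. All further probabilities refer to auxiliary chains on $I$.

The next lemma says that an ancestral flow cannot be much improved. Its proof starts at a minimal partial sum, as in the classical cycle lemma.

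**Lemma 4.** *Let $(\nu_i,k_i)$ be an ancestral flow of $\nu$ at time $t$. Let $0\le a<t$, and let $g_a,\dots,g_{t-1}$ be real numbers. Suppose that for each $s\in[a,t)$ some flow started from $\nu_s$ at time $s$ has costs $\tilde J_i$ satisfying*

$$\sum_{i=s}^{j-1}\tilde J_i(I)\le\sum_{i=s}^{j-1}\big(J_i(I)-g_i\big)\qquad(s<j\le t).$$

*Then*

$$\sum_{i=a}^{t-1}g_i\le U_t-u_t(\nu)+2\varepsilon(t-a).$$

*Proof.* Put $D_j=\sum_{i=a}^{j-1}(g_i-2\varepsilon)$, and let $s$ minimize $D_j$ over $a\le j\le t$. Then $D_s\le0$. If $s=t$, the claim follows at once.

Otherwise consider the competing flow started at time $s$. By Lemma 3(i), its quantities $v_j$ satisfy

$$v_j\ge u_j(\nu_j)+D_j-D_s\ge0.$$

Lemma 3(ii) gives $U_t\ge v_t\ge u_t(\nu)+D_t$. □

Call a type $\nu$ *dominant* at time $t<\tau^N$ if $u_t(\nu)\ge U_t-\varepsilon$. We first use Lemma 4 to rule out a drift towards the walls.

**Proposition 1.** *Let $(\nu_i,k_i)$ be an ancestral flow of a dominant type at time $t$, and let $\max(0,t-n_0)\le s\le t$. If $m^2\le T\le\min(s,n_0)$, then*

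$$\nu_s([1,y])\le\big(1+e^{-T/m^2}\big)\frac ym+\frac Cm\qquad(y\in I). \tag{10}$$

*There is a universal $C_1\ge1$ such that, if $s\ge m^2$ or the system is centered, every nonincreasing $\varphi\ge0$ satisfies*

$$\nu_s(\varphi)\le\frac{C_1}m\sum_{y\in I}\varphi(y). \tag{11}$$

*Proof.* For a step law $k$, let $k^*$ minimize $H(\cdot\,|\,p)$ over the closed convex set of laws that stochastically dominate $k$. Csiszár's inequality for entropy projections onto convex sets (Ref. [16]) gives

$$H(k\,|\,p)\ge H(k\,|\,k^*)+H(k^*\,|\,p).$$

The ratio $k^*/p$ is nondecreasing. Otherwise, moving a little mass upwards would preserve the constraint and lower the entropy. Hence $k^*$ also dominates $p$. Put

$$g_i=\sum_y\nu_i(y)\,H\big(k_i(y,\cdot)\,|\,k_i^*(y,\cdot)\big).$$

From any starting time, run the Markov chain $Y$ of the ancestral flow. Couple it with a process $\tilde Y$ that starts at the same point, and whose step has conditional law $k_i^*(Y_i,\cdot)$ and is at least the step of $Y$. Then $\tilde Y\ge Y\ge1$, so $\tilde Y$ defines a flow. By (4), its cost is at most $J_i(I)-g_i$. Lemma 4 with $a=\max(0,t-2n_0)$ gives

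$$\sum_{i=a}^{t-1}g_i\le\varepsilon+4\varepsilon n_0\le C/m^2 .$$

Now start two Markov chains from $\nu_{s-T}$ at time $s-T$, one with step laws $k_i$ and one with step laws $k_i^*$. The relative entropy of the first with respect to the second, up to time $s$, is at most $\sum_{i=s-T}^{s-1}g_i$. By Pinsker's inequality, their laws at time $s$ differ by at most $C/m$ in total variation.

The second chain stays in $I$, and its steps dominate $p$. It therefore dominates the walk $R_1$ with the same starting point, and (5) gives (10).

If the system is centered and $s<m^2$, apply the same comparison from time $0$. The walk $R_1$ started at $m$ dominates the uniform law at all times, so $\nu_s([1,y])\le y/m+C/m$.

In both cases covered by (11), we thus have $\nu_s([1,y])\le C_1y/m$ for all $y$. Summation by parts completes the proof. □

Next we show that little entropy is spent away from the walls.

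**Proposition 2.** *Suppose $\beta\le1$. Take an ancestral flow of a dominant type at time $t\ge2n_0$. Let $\bar J$ be its average cost over the last $T_1$ steps, where $m^2\le T_1\le n_0$. Then for every even $x\in I$,*

$$\bar J([x,m])\le\frac C{\sqrt{\rho\,m\,x^3}} .$$

*Proof.* Let $T=\lceil\sqrt{mx^3/\rho}\,\rceil$, so that $T\le m^2$. Consider a window $[a,t')\subset[t-n_0,t)$ of length at most $T$.

From a time $s$ in this window, follow the chain $Y$ of the ancestral flow until it first lies in $[x,m]$. From then on, use the step laws $k^{x/2}$ of Lemma 2. We bound the cost of this process by (4).

The steps made before the switch contribute at most $J_i([1,x-1])$ at time $i$. The switch, if it occurs, takes place at the point $\max(Y_s,x)$. By Lemma 2 and (11), the steps made after it and before time $j\le t'$ contribute in total at most

$$(j-s)\,\frac{8T}{x^2}\sum_y\frac{\nu_s(y)}{\max(y,x)^2}\le(j-s)\,\frac{16C_1T}{mx^3}.$$

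Thus Lemma 4 applies to the type $\nu_{t'}$ at time $t'$, with $g_i=J_i([x,m])-16C_1T/(mx^3)$. Since $U_{t'}-u_{t'}(\nu_{t'})\le\beta$, it gives

$$\sum_{i=a}^{t'-1}J_i([x,m])\le\beta+(t'-a)\Big(\frac{16C_1T}{mx^3}+2\varepsilon\Big).$$

Partition the last $T_1$ steps into at most $2T_1/T$ such windows. Then

$$\bar J([x,m])\le\frac{2\beta}T+\frac{16C_1T}{mx^3}+2\varepsilon.$$

Each term is at most $C(\rho mx^3)^{-1/2}$, because $\beta\le1/\rho$ and $\rho mx^3\le m^5$. □

*Proof of Theorems 2 and 3.* The complement of $\Omega_n$ has probability at most $ne^{-cd/m^5}$, so we continue to argue on $\Omega_n$.

*Lower bound and extinction.* Let $2n_0\le t<\tau^N$. Take an ancestral flow of a type maximizing $u_t$, and let $\bar J$ be its average cost over the last $8m^2$ steps. We claim that $\bar J(I)\ge c\rho/m^2$.

If $\beta>1$, then $\rho=1$, and the claim follows from Lemma 1 and the Cauchy–Schwarz inequality. If $\beta\le1$, let $\ell$ be a positive even integer. Split $I$ along $[1,\ell)$ and the intervals $[2^k\ell,2^{k+1}\ell)$, $k\ge0$. Lemma 1 and Proposition 2 give

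$$\frac1{12\sqrt m}\le\sqrt{\ell\,\bar J(I)}+C\sum_{k\ge0}(\rho\,m\,2^k\ell)^{-1/4}.$$

Take $\ell=2\lceil C'm/\rho\rceil$, with a universal $C'$ so large that the last term is at most $1/(24\sqrt m)$. The claim follows.

Put $s=t-8m^2$. Summing the inequalities of Lemma 3(i), and using (8) and $u_s\le\beta$, we obtain

$$\sum_{i=s}^{t}b_i\ \ge\ 8m^2\bar J(I)-(8m^2+1)\varepsilon\ \ge\ c\rho, \tag{12}$$

provided $\varepsilon_0$ is small enough.

If $\tau^N>n\ge4n_0$, the interval $[2n_0,n)$ contains at least $cn/m^2$ disjoint blocks of $8m^2+1$ times. Hence $|\Lambda_n^N|\ge c\rho d/m^2$. This is the lower bound in Theorem 3.

In the hard models, $b_i\le\beta$ before extinction. If $\tau^N>2n_0$, then (12) gives $9m^2\beta\ge c\rho$. This is impossible when $m\beta$ is below a small constant, since then $\rho=m$. In that case

$$\mathbb P(\tau^N>2n_0)\le2n_0e^{-\varepsilon d/8}\le e^{-\varepsilon d/16},$$

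which proves Theorem 2(a).

*Survival and upper bound.* Let the system be centered, and put $C_2=9C_1+3$. Suppose first that $\beta\ge C_2/m$. Set

$$z=\min\{m,\lfloor\beta m/C_2\rfloor\},\qquad T=2z^2 .$$

Then $z\ge cm/\rho$.

At a time $s<n\wedge\tau^N$, start the flow with step laws $k^z$ from a type maximizing $u_s$. By Lemma 2 and (11), its total cost over at most $T$ steps is bounded by

$$\frac{C_1}m\sum_{y\ge1}\Big(\log_+\frac zy+2\min\Big\{1,\frac{4z^2}{y^2}\Big\}\Big)\le\frac{9C_1z}m .$$

Also $(T+1)\varepsilon\le3z/m$. By (8), the quantities in Lemma 3(ii) satisfy

$$v_j\ge\beta-\frac{C_2z}m+\sum_{i=s+1}^{j-1}b_i\ge0\qquad\big(s<j\le\min\{s+T,n,\tau^N\}\big).$$

Taking $j=s+1$ shows that $\tau^N>s+1$. By induction $\tau^N>n$, which proves Theorem 2(b).

Since $v_j\le U_j\le\beta$, we also get $\sum_{i=s+1}^{j-1}b_i\le C_2z/m$. This bounds the sum of the $b_i$ over any block of at most $z^2$ consecutive times in $[1,n)$. As $b_0=0$, it follows for $n\ge m^2$ that

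$$\frac1n\sum_{i<n}b_i\le\frac{2C_2}{mz}\le\frac{C\rho}{m^2}.$$

Suppose now that $\beta<C_2/m$, so that $\rho\ge m/C_2$. In the hard models, $b_s\le\beta\le C\rho/m^2$ before extinction. In the repulsive models, a most populated type $\nu$ has at least $N(d+1)^{-m}$ particles, each with $G'=(3/4)^{d\nu(1)}$. By (11),

$$b_s\le\varepsilon+\frac{C_1}m\le\frac{C\rho}{m^2}.$$

This proves the upper bound in Theorem 3.

*The profile.* Let $\tau^N>n\ge4n_0$. We may assume $\rho\ge4^8$, as otherwise the assertion is trivial. Then $\beta\le1$.

The types that are not dominant carry a fraction at most $(d+1)^me^{-\varepsilon d}\le1/m$ of the living particles. A particle of type $\nu$ has $f_y=\nu([1,y])$. It is therefore enough to treat a dominant type $\nu$ at time $n$.

With $T=\lceil m^2\log\rho\rceil$, inequality (10) gives

$$\nu([1,y])\le\frac ym+\frac C\rho .$$

For the opposite bound put $x=2\lceil m\rho^{-1/8}\rceil$, so that $x\le4m\rho^{-1/8}\le m$. During the last $T$ steps, modify the chain of the ancestral flow by using the step law $p$ on $[x,m]$. By Proposition 2, the relative entropy of the original chain with respect to the modified one is at most

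$$T\,\bar J([x,m])\le C\rho^{-5/16}\log\rho\le C\rho^{-1/4}.$$

The modified chain is dominated by the walk $R_x$ started at $m$. Indeed, on $[x,m]$ the two can use the same step, and from below $x$ the modified chain cannot move above $x$. Pinsker's inequality and (5) now give

$$\nu([1,y])\ge\frac{y-x}m-\frac1\rho-C\rho^{-1/8}\ge\frac ym-C\rho^{-1/8}.$$

Both theorems are proved. □
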